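# Polar coding with a mismatched successive cancellation decoder: capacity, strong converse, and speed of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polar coding over a binary-input discrete memoryless channel $W$ when the successive cancellation decoder uses the law of another channel $V$. We assume that every transition possible under $W$ is possible under $V$. Alsan proposed an expression for the capacity of this scheme. We show that it can fail when the metric never favors the wrong input or never favors the right one. We find the capacity in that case and prove the expression in all other cases. We also prove a strong converse for uniformly random frozen bits, and show that a block length polynomial in the inverse gap to capacity suffices. Finally, for a class of pairs that includes the binary symmetric channels with crossover probabilities $0<p_W<p_V<1/2$, reliable codes of length $N$ exceed the capacity of the scheme by at least a constant times $1/\sqrt{\log N}$.

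## I. Introduction

A receiver often computes its likelihoods from an inexact model of the channel, because the noise level has been estimated or because the exact metric is too expensive. Polar codes achieve the symmetric capacity of a binary-input discrete memoryless channel (B-DMC) when the successive cancellation decoder has the exact model [1]. This paper determines what they achieve when the channel is $W$, the decoder uses $V$, and the code may depend on both.

The problem was studied by Alsan [2], who introduced a quantity $C_{\mathrm P}(W,V)$. Under the assumption that $W(y|x)>0$ implies $V(y|x)>0$, the main theorem of [2] states that a fraction $C_{\mathrm P}$ of the bit error probabilities tend to $0$ and the rest tend to $1/2$. A coding theorem with error probability $o(2^{-N^\beta})$, $\beta<1/2$, is then given for fixed rates below $C_{\mathrm P}$.

Under the same assumption, we correct the polarization theorem, which is false for some pairs. We strengthen the coding theorem by proving a polynomial gap to capacity and, for random frozen bits, a strong converse. We also show that, unlike in the matched case, the best rate can converge to its limit very slowly from above.

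*Paper outline.* Section II describes the decoder, and Section III introduces the channel parameters. The results are stated in Section IV and proved in Section V. Section VI contains final remarks. Four technical lemmas are proved in the Appendix.

### A. Preliminary notations

We write $[x]_+=\max\{x,0\}$ and $[x]_-=[-x]_+$. The logarithm $\log$ is to base 2, and $\bar\Phi$ is the standard Gaussian tail function. The symbols $\Pr,\mathrm E$ refer to the channel inputs and outputs, while $\mathbb P,\mathbb E$ refer to a random sequence of polar transforms. Constants may depend on $(W,V)$ unless they are called absolute.

### B. Polar coding with a given decision rule

Besides [2], achievable rates with a mismatched polar decoder are considered in [3]. We use the supermartingale discovered in [2, Props. 7 and 8], but two later steps of that paper need replacement. Proposition 10 there deduces that ties become certain on the bad paths from an inequality that only bounds their probability from above. Corollary 1 passes from convergence in probability to convergence of an exponential moment without establishing uniform integrability. We use neither statement.

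For matched decoding, the rate of polarization is due to Arıkan and Telatar [4], and its second-order term is given in [5]. A polynomial gap to capacity is proved in [6], [7]. Our proof of that property follows the pattern of variance in the middle and suction at the ends, formulated in [8].

Quantized decoders are studied in [9], [10]. For the min-sum decoder, Chisnevski, Tal and Shamai [11] give separate thresholds for achievability and for a strong converse. We borrow from them the optimized Chernoff parameter and the idea of proving a converse on a single subtree.

When the messages are small, the decoder approximately computes a sum of signed products. In the physics of such sums, Kim and Huse [12] argued that large fluctuations of the magnitude should randomize the sign. Proposition 5 below proves a statement of this kind for the polar recursion. The balance of variances in Lemma 3 is analogous to marginal disorder for polymers on hierarchical graphs; see [13].

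## II. Preliminaries on Polar Coding

Throughout, $W$ and $V$ are B-DMCs with a common finite output alphabet, and

$$W(y|x)>0\ \Longrightarrow\ V(y|x)>0. \tag{A}$$

This is the hypothesis $I(W,V)>-\infty$ of [2].

### A. The mismatched decoder

We use Arıkan's code of length $N=2^n$, with inputs indexed by words $b\in\{-,+\}^n$. The inputs are independent and uniform, and those outside the information set $\mathcal A$ are revealed to the decoder. The decoder performs successive cancellation with the likelihoods of $V$ and breaks ties with fair coins.

Its block error probability $P_{\mathrm B}(\mathcal A)$ is thus an average over frozen vectors. If one output involution makes both $W$ and $V$ symmetric, every frozen vector gives the same error probability.

Let $P_{\mathrm e}^b$ be the error probability of the genie-aided decision on bit $b$, made with all earlier bits supplied correctly. Decoding succeeds exactly when all genie-aided decisions in $\mathcal A$ are correct. Hence

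$$\max_{b\in\mathcal A}P_{\mathrm e}^b\le P_{\mathrm B}(\mathcal A)\le\sum_{b\in\mathcal A}P_{\mathrm e}^b. \tag{1}$$

### B. The polarization process

Let $X$ be a uniform input to $W$, with output $Y$. Put

$$\Lambda=\ln\frac{V(Y|X)}{V(Y|1-X)}\in(-\infty,\infty],\qquad \Delta=\tanh(\Lambda/2)\in(-1,1].$$

Positive values favor the true input. Let primes denote independent copies. With signs adjusted to the true bits, the likelihood recursions of [1] become

$$\Delta^-=\Delta'\Delta'',\qquad \Lambda^+=\Lambda'+\Lambda'',\qquad \Delta^+=\frac{\Delta'+\Delta''}{1+\Delta'\Delta''}. \tag{2}$$

Applying these maps along a word $b$ gives the genie-aided statistic $\Delta^b$. For a prefix $a$, all the statistics $\Delta^{ab}$ with $|b|=j$ are computed from the same $2^j$ independent copies of $\Delta^a$.

The identity $e^{-\Lambda^-}=(e^{-\Lambda'}+e^{-\Lambda''})/(1+e^{-\Lambda'-\Lambda''})$, the formulas (2), and the subadditivity of $\tanh$ on $[0,\infty]$ give

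$$e^{-\Lambda^-}\le e^{-\Lambda'}+e^{-\Lambda''},\qquad \min(|\Lambda'|,|\Lambda''|)-\ln2\le|\Lambda^-|\le\min(|\Lambda'|,|\Lambda''|), \tag{3}$$

$$\big||\Delta'|-|\Delta''|\big|\le|\Delta^+|\le|\Delta'|+|\Delta''|,\qquad |\Delta^+-\Delta'-\Delta''|\le|\Delta'\Delta''|. \tag{4}$$

For a parameter $f$ of the law of $\Delta$, we write $f^b$ for its value at $\Delta^b$, and $\mathsf Af=(f^-+f^+)/2$. Along a path of independent uniform signs, $f_n$ is its value after $n$ steps. The first $n$ signs generate the $\sigma$-field $\mathcal F_n$, and $w_n$ is the number of pluses among them.

We call $(W,V)$ *two-sided* if $\Pr(\Delta>0)>0$ and $\Pr(\Delta<0)>0$, and *one-sided* otherwise. Both transforms preserve two-sidedness.

## III. Preliminaries on the Mismatched Channel Parameters

### A. The parameter $D$

Let $D=\mathrm E\sqrt{|\Delta|}$. By [2, Props. 7 and 8],

$$D^-=D^2,\qquad D^+\le 2D-D^2, \tag{5}$$

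and the supermartingale $D_n$ converges almost surely (a.s.) to $0$ or $1$. Call these two events $\mathcal D_0$ and $\mathcal D_1$. Alsan's quantity is $C_{\mathrm P}=\mathbb P(\mathcal D_1)$. In particular, $C_{\mathrm P}\le\mathbb ED_n$ for every $n$.

### B. Parameters of reliability

We have $P_{\mathrm e}=\Pr(\Delta<0)+\frac12\Pr(\Delta=0)$. For $0<s\le1$, define

$$F_s=\mathrm Ee^{-s[\Lambda]_+},\qquad B_s=\mathrm Ee^{s[\Lambda]_-}-1,\qquad h=1+\mathrm E[\Lambda]_-,\qquad Z=\inf_{0<s\le1}\mathrm Ee^{-s\Lambda}.$$

Note that $\mathrm Ee^{-s\Lambda}=F_s+B_s$.

**Proposition 1.** *The following relations hold.*

1. $Z^+=Z^2$, $\;Z^-\le2Z$, $\;P_{\mathrm e}\le Z$, *and* $1-D\le2Z$.
2. $\mathsf AB_s\le B_s+B_s^2/2$ *and* $\mathsf Ah\le h$.
3. $F_s^-\le2F_s$ *and* $F^+_{3s/4}\le F_s^{3/2}+2sh$.

*Proof.* Part 1 follows from (2), (3), Markov's inequality, and $1-\sqrt{|\Delta|}\le2e^{-|\Lambda|}\le2e^{-s\Lambda}$.

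For part 2, put $\phi(x)=e^{s[x]_-}-1$. We claim that

$$\phi(\Lambda^+)+\phi(\Lambda^-)\le\phi(\Lambda')+\phi(\Lambda'')+\phi(\Lambda')\phi(\Lambda'').$$

Equality holds if both copies are negative or both are nonnegative. If the copies are $-a<0$ and $b\ge0$, then $[\Lambda^+]_-+[\Lambda^-]_-\le[a-b]_++\min(a,b)=a$, and the claim follows by superadditivity of $e^{sx}-1$. Taking expectations gives the bound for $B_s$. Dividing by $s$ and letting $s\to0$ gives the bound for $h$.

The first inequality in part 3 follows from (3). For the second, the Lipschitz property of $e^{-tx}$ on $[0,\infty]$ gives

$$e^{-t[\Lambda^+]_+}\le e^{-t[\Lambda']_+-t[\Lambda'']_+}+t[\Lambda']_-+t[\Lambda'']_-.$$

Take $t=3s/4$ and use Jensen's inequality $F_{3s/4}\le F_s^{3/4}$. ∎

### C. Parameters of symmetry and concentration

The asymmetry of $\Delta$ is

$$\kappa=\sup_{t\ge0}\big|\Pr(\Delta>t)-\Pr(\Delta<-t)\big|.$$

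It satisfies $|P_{\mathrm e}-1/2|\le\kappa/2$. Let $M=\log|\Delta|\in[-\infty,0]$. For real $x$ and $\ell>0$, put

$$G(x)=\Pr(M\ge x),\qquad Q(\ell)=\sup_{x\in\mathbb R}\big(G(x)-G(x+\ell)\big).$$

The function $Q$ is nondecreasing and subadditive. It does not count an atom of $\Delta$ at zero.

## IV. Overview of the Main Results

Define

$$C_*(W,V)=\begin{cases}C_{\mathrm P}(W,V),&\text{if }(W,V)\text{ is two-sided},\\ \Pr(\Delta\ne0),&\text{if }(W,V)\text{ is one-sided}.\end{cases}$$

### A. Channel polarization

**Theorem 1.** *Assume (A). Then $P_{\mathrm e,n}$ converges a.s. Its limit is $0$ with probability $C_*$ and $1/2$ with probability $1-C_*$. On the latter event, $\kappa_n\to0$ a.s.*

*If the pair is two-sided, these events are a.s. $\mathcal D_1$ and $\mathcal D_0$, respectively, and a.s. on $\mathcal D_1$,*

$$\log\log(1/P_{\mathrm e,n})=w_n+O(1), \tag{6}$$

*with a constant depending on the path.*

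*Proof outline.* On $\mathcal D_1$, we control $F_s$ and $B_s$ separately, with $s$ decreasing in $n$. On $\mathcal D_0$, the statistic is small, but its sign could still be correct. We show that $\log|\Delta_n|$ spreads out, so that near-cancellations become rare. An arbitrarily small part of the law in which the two signs are balanced then grows to fill almost the whole law.

**Example 1.** Let $W$ be the erasure channel with erasure probability $\varepsilon\in(0,1)$. Let $V$ erase with the same probability and flip each unerased bit with probability $q\in(0,1/2)$. Then $\Delta\in\{0,1-2q\}$, and the genie-aided decisions are those of the matched decoder. Thus $C_*=1-\varepsilon$, whereas $C_{\mathrm P}\le D=(1-\varepsilon)\sqrt{1-2q}$. This contradicts [2, Thm. 3].

### B. Coding theorem and strong converse

**Theorem 2.** *Assume (A), with uniformly random frozen bits.*

*(a) For every $\beta\in(0,1/2)$ there is an $\alpha>0$, depending only on $\beta$, and there are information sets with*

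$$|\mathcal A_N|/N\ge C_*-O(N^{-\alpha}),\qquad P_{\mathrm B}(\mathcal A_N)\le2^{-N^\beta}.$$

*(b) If $R>C_*$ and $|\mathcal A_N|\ge NR$, then $P_{\mathrm B}(\mathcal A_N)\to1$.*

*(c) If the pair is two-sided and $0<R<C_*$, then*

$$\log\log\frac1{\min_{|\mathcal A|\ge NR}P_{\mathrm B}(\mathcal A)}=\frac n2+\frac{\sqrt n}2\,\bar\Phi^{-1}(R/C_*)+o(\sqrt n).$$

*Proof outline.* Part (a) uses the quantitative estimates behind Theorem 1, and part (c) uses (6). For (b), many information bits must lie in one subtree whose inputs are almost symmetric. The decoder can do little better than guess these bits.

### C. Reliable codes above the limiting rate

When $V=W$, we have $\mathrm E\Delta^2=\mathrm E\Delta$. The next theorem concerns decoders that underestimate their own reliability.

**Theorem 3.** *Suppose that $V$ has no zero entries, the pair is two-sided, and $\mathrm E\Delta^2<|\mathrm E\Delta|$. There is a $c>0$ such that, for all large $N=2^n$, some information set satisfies*

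$$\frac{|\mathcal A_N|}N\ge C_*+\frac c{\sqrt{\log N}},\qquad P_{\mathrm B}(\mathcal A_N)\le\frac1N.$$

*Proof outline.* After a fixed prefix, the statistic is small and nearly constant. A plus roughly halves its relative variance, and a minus roughly doubles it. The sign stays reliable while the pluses remain ahead, an event with probability of order $n^{-1/2}$.

**Example 2.** Let $W$ and $V$ be binary symmetric channels with crossover probabilities $p$ and $q$. Then $\mathrm E\Delta=(1-2p)(1-2q)$ and $\mathrm E\Delta^2=(1-2q)^2$. Theorem 3 applies whenever $0<p<q<1/2$, however small the mismatch. For $V=W$, its conclusion is excluded by Fano's inequality.

## V. Proofs of the Theorems

### A. Proof of Theorem 1

The first two propositions do not require two-sidedness.

**Proposition 2.** *There is an absolute $\lambda\in(0,1)$ such that*

$$\mathbb P\big(D_n>\lambda^n\text{ and }Z_n>2\lambda^n\big)=O(\lambda^n).$$

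*Proof.* Put

$$\Gamma=\inf_{0<s\le1}\big(\sqrt{F_s}+50\sqrt{sh}\big),\qquad T=\min(\sqrt D,\Gamma),\qquad \Theta=\sqrt h+\sqrt D.$$

*Step 1: if $T\le1/5$, then $\mathsf AT\le0.95\,T$.* When $T=\sqrt D$, this follows from (5). When $T=\Gamma$, use the parameter $s$ for the minus child and $3s/4$ for the plus child. By Cauchy–Schwarz, $\sqrt{h^-}+\sqrt{3h^+/4}\le\sqrt{7h/2}$. Proposition 1 then gives

$$\Gamma^-+\Gamma^+\le(\sqrt2+F_s^{1/4})\sqrt{F_s}+\big(\sqrt2+50\sqrt{7/2}\big)\sqrt{sh}.$$

This is at most $1.9(\sqrt{F_s}+50\sqrt{sh})$ when $\sqrt{F_s}\le0.21$. Take values of $s$ that approach the infimum.

*Step 2: if $T>1/5$, then $\mathsf A^j\Theta\le(1-c)\Theta$, for absolute $j$ and $c>0$.* By concavity, $\mathsf A\sqrt h\le\sqrt h$ and $\mathsf A\sqrt D\le\sqrt D$ always hold.

Take $s=1/(250000h)$. Since $\Gamma>1/5$, we have $F_s>1/100$. Put $y=6/s=c_1h$, where $c_1=1.5\cdot10^6$. Then

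$$\Pr(|\Lambda|\le y)\ge F_s-e^{-6}-h/y\ge1/200.$$

If $h\le8$, this bounds $D$ away from $1$. Also $D>1/25$. By (5) and strict concavity, $\sqrt D-\mathsf A\sqrt D$ is at least an absolute positive constant. This suffices because $\Theta\le4$.

If $h>8$, Lemma 1 gives a word $b$ of length $i\le j$ with $h^b\le h/2$. The identity $\sqrt x=\frac12(1+x)-\frac12(1-\sqrt x)^2$ and the bound $\mathsf A^ih\le h$ yield

$$\mathsf A^i\sqrt h\le\big(1-2^{-j-1}(1-2^{-1/2})^2\big)\sqrt h.$$

This suffices because $\sqrt h\ge\Theta/2$.

*Step 3: combining the estimates.* Let $\bar\Theta=\sum_{i=0}^{j-1}\mathsf A^i\Theta$. Then $1\le\bar\Theta\le j\Theta$ and $\bar\Theta-\mathsf A\bar\Theta=\Theta-\mathsf A^j\Theta\ge0$. For $\Psi=\bar\Theta^{1-\gamma}T^\gamma$, Hölder's inequality and $T\le1$ give

$$\mathsf A\Psi\le\begin{cases}0.95^\gamma\,\Psi,&T\le1/5,\\ (1-c/j)^{1-\gamma}5^\gamma\,\Psi,&T>1/5.\end{cases}$$

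For a small absolute $\gamma>0$, both factors are at most some $\theta<1$. Thus $\mathbb ET_n^\gamma=O(\theta^n)$. Choosing $\lambda<1$ with $\theta\le\lambda^{1+2\gamma}$, we get $\mathbb P(T_n\ge\lambda^{2n})=O(\lambda^n)$.

Fix $n$ and put $s=\lambda^{2n}$. If $T_n<\lambda^{2n}$ and $D_n>\lambda^n$, then $F_{t,n}\le\lambda^{4n}$ for some $t\le\lambda^{4n}$. Hence $F_{s,n}\le\lambda^n$.

It remains to control $B_{s,n}$. The process $(1+\lambda^n)^{-k}B_{s,k}$, stopped when $B_{s,k}$ first exceeds $\lambda^n$, is a nonnegative supermartingale in $k$. By (A), $B_{s,0}=O(s)$. Therefore

$$\mathbb P(B_{s,n}>\lambda^n)\le(1+\lambda^n)^nB_{s,0}/\lambda^n=O(\lambda^n).$$

The result follows from $Z_n\le F_{s,n}+B_{s,n}$. ∎

The next estimate is a form of the argument of [4]. Write $a_n=-\log Z_n$.

**Proposition 3.** *Given $\mathcal F_k$, with probability at least $1-2Z_k^{1/8}$ we have $a_n\ge a_k2^{w_n-w_k-1}$ for all $n\ge k$.*

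*Proof.* A plus doubles $a_n$, and a minus decreases it by at most $1$. Hence

$$a_n2^{-(w_n-w_k)}\ge a_k-\Sigma,\qquad \Sigma=\sum_{i\ge0}2^{-i}g_i,$$

where $g_i$ counts the minuses between the $i$th and $(i+1)$th pluses after time $k$. We have $\mathbb P(g_i=g)=2^{-g-1}$. By convexity, $\mathbb E2^{\Sigma/4}\le\mathbb E2^{g_0/2}<2$. Apply Markov's inequality to the event $\Sigma>a_k/2$. ∎

Propositions 2 and 3, the Borel–Cantelli lemma, and $1-D\le2Z$ show that, a.s.,

$$D_n\le\lambda^n\text{ eventually on }\mathcal D_0,\qquad \liminf_n2^{-w_n}a_n>0\text{ on }\mathcal D_1. \tag{7}$$

We now study the sign of the statistic on $\mathcal D_0$.

**Proposition 4.** *For a two-sided pair, $Q_n(2)$ tends to zero exponentially fast, a.s. on $\mathcal D_0$.*

*Proof.* Let $\mathcal E$ be the event of exponential decay.

*Step 1: there is an absolute $\varepsilon_0>0$ such that $Q_n(2)\le\varepsilon_0$ implies $\mathbb P(\mathcal E|\mathcal F_n)\ge1/2$.* Take $K,\delta,K_0$ from Lemma 2. Choose an integer $r$ with

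$$(r+1)\big((1+\delta)(1-3\delta)\big)^{r/2}<1.$$

Consider a block of $r$ steps containing $u$ pluses. Apply Lemma 2 with the window lengths $2r+2,2r,\dots,2$, and use $K(2r+2)\le(r+1)K(2)$. This gives

$$K_{n+r}(2)\le(r+1)(1+\delta)^u(1-3\delta)^{r-u}K_n(2),$$

provided that $(r+1)(1+\delta)^rK_n(2)\le K_0$. Within the block, $K(2)$ grows by at most the factor $(r+1)(1+\delta)^r$.

The logarithms of the block factors are i.i.d. with negative mean. Their partial sums therefore tend linearly to $-\infty$ and have an a.s. finite supremum. If $K_n(2)$ is small enough, then with probability at least $1/2$ the proviso holds for every later block, and $K(2)$ decays exponentially. The claim follows from $\delta Q\le K\le Q^\delta$.

*Step 2: outside $\mathcal E$, the magnitude is asymptotically constant.* Suppose that, for some $\tau\in(0,1)$,

$$\Pr(x\le M\le x+\tau)\le1-\tau\quad\text{for all real }x. \tag{8}$$

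We claim that a number of minuses depending only on $\tau$ gives $Q(2)\le\varepsilon_0$. If $\Pr(\Delta=0)\ge\tau/2$, a product of $k$ copies is nonzero with probability at most $(1-\tau/2)^k$. Otherwise, conditionally on $\Delta\ne0$, every interval of length $\tau$ has $M$-probability at most $1-\tau/2$. The Kolmogorov–Rogozin inequality [14] states that a sum of $k$ independent such variables has probability $O((k\tau)^{-1/2})$ on each such interval, with an absolute constant. This proves the claim.

Thus, if (8) holds for $\Delta_n$ or its plus child $\Delta_n^+$, then $\mathbb P(\mathcal E|\mathcal F_n)\ge c(\tau)>0$. By Lévy's zero–one law, this conditional probability tends to zero a.s. outside $\mathcal E$. On almost every such path there are therefore numbers $t_n>0$ with $|\Delta_n|/t_n\to1$ in $\Pr$-probability. The same holds for $\Delta_n^+$, with its own normalization.

On $\mathcal D_0$ we have $t_n\to0$. Suppose that both signs of $\Delta_n$ had probability bounded below along a subsequence. Then $|\Delta_n^+|/t_n$ would be near $0$ and near $2$ with probabilities bounded below, a contradiction. Consequently, if $m_n$ is the least median of $\Delta_n$, then a.s. on $\mathcal D_0\setminus\mathcal E$ we have $m_n\ne0$ eventually, and

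$$\Delta_n/m_n\to1\quad\text{in }\Pr\text{-probability}. \tag{9}$$

*Step 3: excluding (9).* Let $v_n$ be the truncated variance in Lemma 3. When $m_n\ne0$, two-sidedness gives $v_n>0$. The convergence (9) forces $v_n\to0$. Also $|m_n|\le4D_n^2\le\lambda^n$ eventually on $\mathcal D_0$, by (7).

The function $f(v)=\ln(1/v)-v^{1/16}$ is decreasing and at least $-1$ on $(0,1]$. If $v$ and $|m|$ are at most a small absolute constant $v_*$, Lemma 3 gives

$$\frac{f(v^+)+f(v^-)}2\le f(v)-\Big(\cosh\frac{\ln2}{16}-1\Big)v^{1/16}+O(v^{1/8}+|m|)\le f(v)+C|m|.$$

Start at a large time $k$ on the event $m_k\ne0$, and stop as soon as $v_n>v_*$ or $|m_n|>\lambda^n$. The stopped process $f(v_n)+C\sum_{i\ge n}\lambda^i$ is a supermartingale bounded below, so it has a finite limit a.s. Hence the event that it never stops and $v_n\to0$ is null. Taking the union over $k$ gives $\mathbb P(\mathcal D_0\setminus\mathcal E)=0$. ∎

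**Proposition 5.** *For a two-sided pair, $\kappa_n\to0$ a.s. on $\mathcal D_0$.*

*Proof.* Call a measure *$d$-balanced* if it is a sum of measures that each put equal mass on two points $a$ and $-a'$, where $a,a'>0$ and $|\log(a/a')|\le d$. For $0<\epsilon\le1$, say that the law $\mu$ of $\Delta$ has property $\mathsf B(d,\epsilon,\eta)$ if some $d$-balanced measure $\pi\le\mu$ satisfies

$$\pi(M\ge x)\ge\epsilon\,(G(x)-\eta)\quad\text{for all real }x.$$

This property implies

$$\kappa\le1-\epsilon+\eta+Q(d+1). \tag{10}$$

Indeed, $\mu-\pi$ has mass at most $1-\epsilon+\eta$ away from zero. A pair in $\pi$ contributes to the asymmetry at $t$ only if its larger magnitude lies in $(t,2^dt]$.

Let $a$ and $-a'$ be the largest and smallest values of $\Delta$. A minus preserves $|\log(a/a')|$. A plus does not increase it, since it applies $x\mapsto2x/(1+x^2)$ to both numbers. Pairing these two extreme atoms shows that every $\Delta_k$ has property $\mathsf B(d_0,\epsilon,0)$, with $d_0$ fixed and some $\epsilon>0$.

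Fix a path on which $Q_n(2)$ decays exponentially and on which, for all large $n$, a run of pluses starting at $n$ has length at most $2\log n$. Almost every path in $\mathcal D_0$ qualifies. There is a $\vartheta<1$ such that $3Q_n(2d_0+4n+2)\le\vartheta^n$ for all large $n$.

Start at a large time $k$ and apply Lemma 4 at each step. At the minuses, use its two conclusions alternately: first square $\eta$, then square $1-\epsilon$. We always have $d\le d_0+2n$, so a plus at time $n$ replaces $\eta$ by at most $2\eta+\vartheta^n$.

Suppose that $\eta\le\vartheta^n$ at time $n$. The next squaring of $\eta$ occurs within $5\log n$ steps, and until then $\eta\le2n^5\vartheta^n$. After it,

$$\eta\le4n^{10}\vartheta^{2n}\le\vartheta^{n+5\log n},$$

provided that $k$ was large enough. By induction, $\eta\to0$. Meanwhile $1-\epsilon$ never increases and is squared infinitely often, so $\epsilon\to1$. Now (10) gives $\kappa_n\to0$. ∎

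*Proof of Theorem 1.* Suppose first that the pair is two-sided. Proposition 5 gives the assertions on $\mathcal D_0$. On $\mathcal D_1$, (7) and $P_{\mathrm e}\le Z$ give $P_{\mathrm e,n}\to0$ and the lower bound in (6).

For the upper bound, put $\bar P=\min(P_{\mathrm e},1-P_{\mathrm e})>0$. By (2),

$$1-2P_{\mathrm e}^-=(1-2P_{\mathrm e})^2,\qquad P_{\mathrm e}^+\ge P_{\mathrm e}^2,\qquad 1-P_{\mathrm e}^+\ge(1-P_{\mathrm e})^2.$$

Thus $\bar P^-\ge\bar P$ and $\bar P^+\ge\bar P^2$, and so $P_{\mathrm e,n}\ge\bar P_0^{\,2^{w_n}}$.

If the pair is one-sided, replace $\Delta$ by $\mathbf 1\{\Delta\ne0\}$. By (2), this preserves the sign of every $\Delta^b$, except possibly for the all-plus word. The new law is that of a matched erasure channel. For this law, $D_n=\kappa_n=\Pr(\Delta_n\ne0)$ is a martingale, and $P_{\mathrm e,n}=(1-D_n)/2$. Hence $D_n\to1$ with probability $\Pr(\Delta\ne0)$, and the theorem follows. ∎

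### B. Proof of Theorem 2

*Part (a).* By the reduction just made, which loses at most one index, it suffices to achieve $C_{\mathrm P}$. Proposition 2 gives

$$\mathbb P(Z_k\le2\lambda^k)\ge\mathbb ED_k-O(\lambda^k)\ge C_{\mathrm P}-O(\lambda^k). \tag{11}$$

Choose $\varepsilon>0$ and $\beta'$ with $\beta<\beta'<(1-\varepsilon)/2$, and put $k=\lfloor\varepsilon n\rfloor$. By Hoeffding's inequality, $w_n-w_k\ge\beta'n$ except with probability exponentially small in $n$. Together with Proposition 3, this yields

$$\mathbb P\big(Z_n\le2^{-N^{\beta'}}\big)\ge C_{\mathrm P}-O(N^{-\alpha}),$$

where $\alpha>0$ depends only on $\beta$. Select these indices and apply (1).

*Part (b).* Fix $j$ and $\varepsilon>0$. By Theorem 1, the fraction of prefixes $a$ of length $n-j$ with $\kappa^a>\varepsilon$ is at most $C_*+o(1)$. For large $n$, some prefix with $\kappa^a\le\varepsilon$ therefore has $k\ge2^j(R-C_*)/2$ descendants in $\mathcal A_N$.

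Given the $2^j$ copies of $\Delta^a$, the probability that these $k$ genie-aided decisions are all correct is

$$\prod_{b:\,ab\in\mathcal A_N}\frac{1+\operatorname{sgn}\Delta^{ab}}2. \tag{12}$$

Define the plus of $1$ and $-1$ to be $0$. Each operation in (2) is monotone in one argument when the other is fixed, and each copy occurs once in the formula for $\Delta^{ab}$. As a function of one copy, (12) is thus a product of at most $2^j$ monotone $[0,1]$-valued functions. Its total variation is at most $2^j$.

Replace the copies, one at a time, by variables whose law is the average of the laws of $\Delta^a$ and $-\Delta^a$. Each replacement changes a distribution function by at most $\varepsilon$. By summation by parts, the expectation of (12) changes by at most $4^j\varepsilon$ in total.

A symmetric law is the law of the signed statistic of a channel whose output is independent of its input. For such a channel, each genie-aided decision is correct with probability $1/2$, given the outputs and the earlier bits and coins. The expectation of (12) is then $2^{-k}$. We conclude that

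$$\limsup_{N}\big(1-P_{\mathrm B}(\mathcal A_N)\big)\le2^{-2^j(R-C_*)/2}+4^j\varepsilon.$$

Let $\varepsilon\to0$ and then $j\to\infty$.

*Part (c).* Approximate $\mathcal D_1$ by an event in some $\mathcal F_k$ and apply the central limit theorem to the later signs. This gives

$$\mathbb P\big(\mathcal D_1\cap\{w_n\ge n/2+t\sqrt n/2\}\big)\to C_*\bar\Phi(t).$$

By Theorem 1, this is also the limiting fraction of indices with $\log(1/P_{\mathrm e}^b)\ge2^{n/2+t\sqrt n/2}$. If $C_*\bar\Phi(t)>R$, we can choose all information indices among them. If $C_*\bar\Phi(t)<R$, every admissible information set contains another index. The two bounds in (1) complete the proof. ∎

### C. Proof of Theorem 3

*Step 1: a small and nearly constant statistic.* Put $\mu_1=|\mathrm E\Delta|$ and $\mu_2=\mathrm E\Delta^2<\mu_1$. Since $V$ has no zero entries, $|\Delta|$ is bounded away from $1$. After $\log k\ge1$ minuses, the statistic is a product $\Pi$ of $k$ copies. The variable $H=\operatorname{artanh}\Pi=\Pi+O(\Pi^2)$ satisfies

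$$\mathrm EH=\mu_1^k+O(\mu_2^k),\qquad \mathrm EH^2+\mathrm EH^{12}=O(\mu_2^k).$$

Fix a small $t>0$. For large $k$, choose a power of two $J$ with $t\le J\mu_1^k\le2t$. After $\log J$ further pluses, the statistic is $\tanh\bar H$, where $\bar H$ is a sum of $J$ independent copies of $H$. Rosenthal's inequality [15] gives

$$\mathrm E(\bar H-\mathrm E\bar H)^{12}=O\big((J\,\mathrm EH^2)^6+J\,\mathrm EH^{12}\big)\to0\qquad(k\to\infty).$$

Hence a fixed prefix $a$ can make $m=\mathrm E\Delta^a$ positive, with both $m$ and $\|\Delta^a/m-1\|_{12}$ as small as we wish.

*Step 2: one-step estimates.* For a law with mean $m>0$, put

$$U=\Delta/m,\qquad \sigma=\max_{2\le i\le12}|\operatorname{cum}_i(U)|^{1/i},\qquad \chi=\mathrm E[U]_-^{12},$$

where $\operatorname{cum}_i$ is the $i$th cumulant. These cumulants and the central moments are homogeneous polynomials in each other. It follows that $\sigma$ and $\|U-1\|_{12}$ are comparable. Moreover, a perturbation of $L^{12}$ norm $e$ changes $\operatorname{cum}_i$ by $O(e(\sigma+e)^{i-1})$, and so increases $\sigma$ by $O(e)$.

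For sufficiently small $m$ and $\sigma$, we have, with absolute constants,

$$\begin{aligned}m^-&=m^2,&\sigma^-&\le\sqrt2\,\sigma+O(\sigma^2),&\chi^-&\le4\chi,\\ m^+&=2m+O(m^2),\quad&\sigma^+&\le\sigma/\sqrt2+O(m),\quad&\chi^+&\le2^{-10}\chi.\end{aligned} \tag{13}$$

The bounds on $m$ and $\sigma$ follow from (4), additivity of cumulants, and

$$U'U''-1=(U'-1)+(U''-1)+(U'-1)(U''-1).$$

For $\chi^-$, use $\chi^-=2\chi\,\mathrm E[U]_+^{12}$. For $\chi^+$, use $[\Delta^+]_-\le[\Delta']_-+[\Delta'']_-$ and

$$\mathrm E([U']_-+[U'']_-)^{12}\le2\chi+2^{12}\chi\Pr(U<0)\le3\chi.$$

*Step 3: a set of favorable paths.* Put $r=\lfloor1.6\log n\rfloor$ and $L=n-|a|-r$. Measure time from the end of the prefix, and let $S_k$ be the number of pluses minus the number of minuses. Let $\mathcal S$ be the event that $S_k\ge0$ for all $k\le L$.

The reflection principle gives the following standard estimates:

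- $\mathbb P(\mathcal S)\ge cL^{-1/2}$.
- The probability of staying nonnegative for $k$ steps and ending at $x$ is $O((x+1)(k+1)^{-3/2})$.
- The probability of staying nonnegative for $k$ steps when starting from $x$ is $O((x+1)(k+1)^{-1/2})$.

Splitting the walk at time $k$, and using Hoeffding's inequality in the last line, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{k\le L}2^{-S_k/2}\Big]=O\Big(\sum_{k\le L}(k+1)^{-3/2}(L-k+1)^{-1/2}\Big)=O(L^{-1/2}),$$

$$\mathbb P(\mathcal S,\ S_L<L^{1/3})=O(L^{-5/6}),$$

$$\mathbb P(\mathcal S,\ S_k>k/3+A\text{ for some }k\le L)=O\Big(L^{-1/2}\sum_{k>A}k^{3/2}e^{-k/18}\Big).$$

Thus, for a large absolute $A$ and all large $L$, the following event has probability at least $c'L^{-1/2}$:

$$0\le S_k\le k/3+A\quad(k\le L),\qquad \sum_{k\le L}2^{-S_k/2}\le A,\qquad S_L\ge L^{1/3}. \tag{14}$$

Fix a small $\varepsilon>0$. Choose the prefix so that $\sigma_0\le\varepsilon$, $\chi_0\le1$, and $m_0$ is sufficiently small in terms of $A$ and $\varepsilon$. We show by induction that, on (14) and for $k\le L$,

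$$m_k\le\varepsilon2^{-k},\qquad \sigma_k\le C\varepsilon2^{-S_k/2},\qquad \chi_k\le2^{-4k}, \tag{15}$$

where $C$ is absolute. These bounds keep (13) applicable.

The number $u_k$ of minuses is at least $k/3-A/2$. Since $m^+\le4m$,

$$\log(1/m_k)\ge2^{u_k}\Big(\log(1/m_0)-2\sum_{i<k}2^{-u_i}\Big),$$

which gives the first bound. At step $k$, the quantity $2^{S_k/2}\sigma_k$ increases by at most $O(C^2\varepsilon^22^{-S_k/2}+\varepsilon2^{-k/2})$. The total increase is $O(AC^2\varepsilon^2+\varepsilon)$. Taking $C$ large and then $\varepsilon$ small gives the second bound. The third holds because at least half of the steps are pluses.

*Step 4: the last $r$ steps.* Require that the numbers of pluses and minuses in these steps both lie in $[0.7\log n,0.9\log n]$. This event is independent of (14), and its probability tends to $1$. By (13) and (15), $m$ and $\sigma$ remain $o(1)$ during these steps, and $\chi\le2^{-4n+o(n)}$.

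Write $f(y)=\Pr(U<y)$ for $0<y\le1$. By (2), (4) and $m^+\le4m$,

$$f^-(y^2)\le2f(y),\qquad f^+(y/8)\le f(y)^2+2\chi(2/y)^{12}.$$

For the second inequality, note that $U^+\ge y/8$ if one copy is at least $y$ and the other is at least $-y/2$.

Start with $y=1/2$. Chebyshev's inequality gives $f(1/2)\le4\sigma_L^2\le2^{-L^{1/3}}$. Throughout these steps, $\log(1/y)\le(1+3r)n^{0.9}=o(n)$, so the additive term is at most $2^{-3n}$. By induction, after $i$ steps containing $u$ pluses,

$$\log(1/f(y))\ge\min\{2^u(L^{1/3}-i),\ 3n-i\}.$$

Since $0.7+1/3>1$, the final index has $P_{\mathrm e}\le2^{r-3n}$.

We have found at least $c''N/\sqrt n$ such indices. They satisfy $D\le(\mathrm E|\Delta|)^{1/2}=o(1)$. They are therefore distinct from the indices selected in Theorem 2(a), which satisfy $D\ge1-2Z=1-o(1)$. By (1), the union of the two sets has the required rate and error probability. ∎

## VI. Final Remarks

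### A. Approximating the capacity

Proposition 3 and (11) give

$$0\le\mathbb ED_n-C_{\mathrm P}=O(\lambda^{n/8}).$$

The upper bounds $\mathbb ED_n$ thus converge at a polynomial speed in $N$, with an absolute exponent. We have not optimized this exponent or the one in Theorem 2(a).

### B. Open questions

We do not know whether the excess rate in Theorem 3 has the largest possible order. For asymmetric pairs, the strong converse covers all but a vanishing fraction of frozen vectors, and does not exclude a gain from exceptional ones. Finally, pairs that violate (A) can produce contradictory infinite likelihoods and are not treated here.

## Appendix

All constants in this appendix are absolute.

**Lemma 1.** *Let $c_1=1.5\cdot10^6$. There is a $j$ such that, if $h\ge8$ and $\Pr(|\Lambda|\le c_1h)\ge1/200$, then $h^b\le h/2$ for some word $b$ of length at most $j$.*

*Proof.* Let $\Lambda^{(k)}$ be the result of $\log k$ minuses. If $\Lambda^{(k)}<-y$, then all $k$ copies have magnitude above $y$, and one of them is at most $\Lambda^{(k)}$. Therefore $\Pr(|\Lambda|\le y)\ge c$ implies

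$$\mathrm E[\Lambda^{(k)}]_-\le y\Pr(\Lambda^{(k)}<0)+k(1-c)^{k-1}h. \tag{16}$$

Take $y=c_1h$ and a fixed $k\ge2$ that makes the last term at most $h/4$. Either this word works, or $\tilde\Lambda=\Lambda^{(k)}$ is negative with probability at least $c_2=1/(8c_1)$. In the latter case it is also positive with probability at least $c_2$, since its sign is a product of two i.i.d. signs. Moreover, $\Pr(|\tilde\Lambda|\le y)\ge c_2$.

Let $a\le y$ be the least number with $\Pr(|\tilde\Lambda|\le a)\ge c_2/2$. Each of the events $\tilde\Lambda\ge a$ and $\tilde\Lambda\le-a$ has probability at least $c_2/2$. Some interval $I\subseteq[0,a]$ of length at most $h/8$ contains $|\tilde\Lambda|$ with probability at least $c_2^2/2$.

Put $I'=I+[-\ln2,0]$. By (3), after another minus the statistic lies in each of $I'$ and $-I'$ with probability bounded below. After a further plus, its magnitude is at most $h/8+\ln2$ with probability bounded below.

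Each step at most doubles $h$. A second use of (16), with a sufficiently large fixed number of minuses, now gives

$$h^b\le1+(h/8+\ln2)+h/8\le h/2.\qquad∎$$

For $0<\delta<1$, define

$$K(\ell)=\sup_x\big(G(x)^\delta-G(x+\ell)^\delta\big).$$

This function is nondecreasing and subadditive. Concavity gives $\delta Q\le K\le Q^\delta$ and

$$G(x)-G(x+\ell)\le\delta^{-1}K(\ell)\,G(x)^{1-\delta}. \tag{17}$$

**Lemma 2.** *There are $\delta\in(0,1/10)$ and $K_0>0$ such that, for every $\ell>0$,*

$$K^-(\ell)\le(1-3\delta)K(\ell)\quad\text{if }K(\ell)\le K_0,$$

$$K^+(\ell)\le(1+\delta)K(\ell+2)\quad\text{if }K(\ell+2)\le K_0.$$

*Proof.* We choose $\delta$ small and then $K_0\le\delta^2$ small.

*The minus transform.* Fix $x$. Put $K=K(\ell)$, $A=G^-(x)$ and $\tilde A=G^-(x+\ell)$. We may assume that $A>0$.

Suppose first that $A\le e^{-16}$. Let $u=G(x-M)$ and $\tilde u=G(x+\ell-M)$, both zero if $M=-\infty$. Their means are $A$ and $\tilde A$. Since $\tilde u^\delta\ge u^\delta-K$, Hölder's inequality gives

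$$\tilde A^\delta A^{1-\delta}\ge\mathrm E[\tilde u^\delta u^{1-\delta}]\ge A-K\,\mathrm Eu^{1-\delta}.$$

The event $M\ge x/2$ has probability at most $\sqrt A$. By symmetry of the two copies, $\mathrm E[u;M\ge x/2]=tA$ with $t\ge1/2$. Applying Hölder on this event and on its complement, we get

$$\frac{\mathrm Eu^{1-\delta}}{A^{1-\delta}}\le A^{\delta/2}t^{1-\delta}+(1-t)^{1-\delta}\le2^\delta-\tfrac12(1-e^{-8\delta})\le1-3\delta.$$

Thus $A^\delta-\tilde A^\delta\le(1-3\delta)K$.

Now suppose that $A>e^{-16}$, and put $q=K/\delta\le\delta$. By (17), an interval $[z,z+\ell)$ has $M$-probability at most $q$, and also at most $q(G(z)+\delta)$. Let $z$ be the largest number with $G(z)\ge A/2$. Since $A\le\Pr(M>z)+G(x-z)$, we have $G(x-z)\ge A/2$. Define

$$S=\{M'+M''\ge x\},\qquad E_1=\{M'<x-z+\ell\},\qquad E_2=\{M''<z\}.$$

If $x\le M'+M''<x+\ell$, then $E_1$ or $E_2$ occurs. Conditioning on the corresponding copy gives

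$$A-\tilde A\le q\big(\Pr(S\cap E_1)+\Pr(S\cap E_2)+2\delta\big).$$

The event $S\cap E_1\cap E_2$ confines $M'$ to $(x-z,x-z+\ell)$, so it has probability at most $q$. The event $E_1^c\cap E_2^c$ lies in $S$ and has probability at least $(A/2)(A/2-q)$. Hence $A-\tilde A\le q(A-A^2/4+4\delta)$. Also $\tilde A\ge A-\delta$. For small $\delta$, concavity yields

$$A^\delta-\tilde A^\delta\le K\,\frac{A-A^2/4+4\delta}{A-\delta}\le(1-3\delta)K.$$

*The plus transform.* Put $K=K(\ell+2)$, $q=K/\delta$, $b=G(x-1)$, $a=G(x+\ell+1)$ and $\varphi(u)=2u-u^2$. Then $b^\delta-a^\delta\le K$.

By (4), $M^+\le\max(M',M'')+1$. Also $M^+\ge\max(M',M'')-1$ unless $|M'-M''|<1$. If this exception occurs with the maximum at least $x+\ell+1$, then $M''\ge x+\ell$. Conditioning on $M''$ and using (17) bounds the probability of this event by $qb^{2-\delta}$. Therefore

$$G^+(x)^\delta-G^+(x+\ell)^\delta\le\varphi(b)^\delta-[\varphi(a)-qb^{2-\delta}]_+^\delta. \tag{18}$$

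Below, $o(1)$ is uniform as $K\to0$ with $\delta$ fixed. If $b^\delta\le K^{2/3}$, the right side of (18) is at most

$$(b^\delta-a^\delta)(2-b)^\delta+(qb^{2-\delta})^\delta\le2^\delta K+K^{2(2-\delta)/3}=(2^\delta+o(1))K.$$

If $b^\delta>K^{2/3}$, then $b-a\le qb^{1-\delta}=o(b)$, and

$$\varphi(b)-\varphi(a)+qb^{2-\delta}\le qb^{1-\delta}(2-a)=o(\varphi(b)).$$

The right side of (18) is then at most

$$(1+o(1))\,\delta\,\varphi(b)^{\delta-1}qb^{1-\delta}(2-b)\le(2^\delta+o(1))K.$$

Since $2^\delta<1+\delta$, the lemma follows. ∎

Let $\operatorname{clip}_t$ denote the projection onto $[-t,t]$. If $m\ne0$ is a median of $\Delta$, put

$$\xi=\Delta/m-1,\qquad \zeta=\operatorname{clip}_1\xi,\qquad v=\operatorname{Var}\zeta.$$

**Lemma 3.** *Suppose that $v>0$ and that $e=v^{1/8}+|m|$ is sufficiently small. Then all medians of $\Delta^\pm$ are nonzero and, for any choice of them,*

$$v^-\ge2v(1-O(e)),\qquad v^+\ge\tfrac12v(1-O(e)).$$

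*Proof.* Changing the sign of $\Delta$ if necessary, assume that $m>0$. Since $0$ is a median of $\zeta$, we have $|\mathrm E\zeta|\le\sqrt v$ and $\mathrm E\zeta^2\le2v$. Hence $\Pr(|\xi|>v^{1/8})\le2v^{3/4}$. It follows that $m^-=m^2(1+O(e))$ and $m^+=2m(1+O(e))$.

Put $c_-=1$ and $c_+=1/2$. Fix $\xi''$ with $|\xi''|\le v^{1/8}$. By (2), $\zeta^\pm$ is a nondecreasing function of $\xi'$. For a large constant $C$, it is unclipped on $|\xi'|\le1-Ce$, where its derivative is at least $c_\pm(1-Ce)$. Thus

$$\zeta^\pm-c_\pm(1-Ce)\operatorname{clip}_{1-Ce}\xi'$$

is nondecreasing in $\xi'$, and so has nonnegative covariance with $\zeta'$. Since $|\zeta'-\operatorname{clip}_{1-Ce}\xi'|\le Ce|\zeta'|$, we get

$$\operatorname{Cov}(\zeta^\pm,\zeta'\mid\xi'')\ge c_\pm v(1-O(e)).$$

For the remaining values of $\xi''$, the conditional covariance is at least $-\sqrt v$. They contribute at least $-2v^{5/4}$ to its average. Therefore $\operatorname{Cov}(\zeta^\pm,\zeta')\ge c_\pm v(1-O(e))$, and the same holds for $\zeta''$. By Cauchy–Schwarz,

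$$v^\pm\ge\frac{\operatorname{Cov}(\zeta^\pm,\zeta'+\zeta'')^2}{2v}\ge2c_\pm^2v(1-O(e)).\qquad∎$$

**Lemma 4.** *Suppose that $\Delta$ has the property $\mathsf B(d,\epsilon,\eta)$ defined in the proof of Proposition 5. Then:*

1. *$\Delta^-$ has both $\mathsf B(d,\epsilon,\eta^2)$ and $\mathsf B(d,2\epsilon-\epsilon^2,\eta)$.*
2. *$\Delta^+$ has $\mathsf B\big(d+2,\ \epsilon,\ 2\eta+3Q(2d+2)\big)$.*

*Proof.* Let $\pi\le\mu$ be the given balanced measure. Let $\nu$ be the law of $M$ restricted to $\mathbb R$. Let $\nu_0\le\nu$ be the measure with upper tails $[G(x)-\eta]_+$, so that $\nu-\nu_0$ has mass at most $\eta$.

For the minus transform, take the image of $\pi\otimes\mu+(\mu-\pi)\otimes\pi$ under multiplication, and discard its mass at zero. This is a $d$-balanced part of the law of $\Delta^-$. Its image under $M$ is $\nu*\nu-\rho*\rho$, where $\rho$ is the image of $\mu-\pi$ restricted to $\mathbb R$.

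The upper tails of $\rho$ are at most those of $\nu-\epsilon\nu_0$. Both measures are nonnegative, so convolution preserves this order. The upper tails of the new balanced part are therefore at least those of $\epsilon\nu_0*(2\nu-\epsilon\nu_0)$. This measure dominates both

$$\epsilon\big(\nu*\nu-(\nu-\nu_0)*(\nu-\nu_0)\big)\qquad\text{and}\qquad(2\epsilon-\epsilon^2)\,\nu_0*\nu.$$

Their upper tails are at least $\epsilon(G^-(x)-\eta^2)$ and $(2\epsilon-\epsilon^2)(G^-(x)-\eta)$, respectively.

For the plus transform, combine each pair $\{a,-a'\}$ of $\pi$ with each value $z$ of the other copy satisfying $|z|\le\min(a,a')/2$. The signs are preserved, and by (4) each magnitude changes by a factor in $[1/2,3/2]$. The two orders of the copies give disjoint events. We obtain a $(d+2)$-balanced part of the law of $\Delta^+$, whose mass on $\{M^+\ge x\}$ is at least $2\int g(M)\,d\pi$, where

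$$g(y)=\mathbf 1\{y\ge x+1\}\Pr(M\le y-d-1).$$

The function $g$ is nondecreasing with values in $[0,1]$. Thus this mass is at least $\epsilon(2\mathrm Eg(M)-2\eta)$. Finally,

$$\begin{aligned}2\mathrm Eg(M)&\ge\Pr(\max(M',M'')\ge x+1)-Q(2d+2)\\&\ge\Pr(\max(M',M'')\ge x-1)-3Q(2d+2)\\&\ge G^+(x)-3Q(2d+2).\qquad∎\end{aligned}$$
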